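\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Arg}{Arg}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Number variance of three classical $\beta$-ensembles in the extended bulk:\\ a short proof of the Marino--Majumdar--Schehr--Vivo formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $N_\I$ count the eigenvalues of an $N\times N$ $\beta$-ensemble in an interval $\I$. By a heuristic expansion of a Coulomb gas rate function, Marino, Majumdar, Schehr and Vivo obtained $\Var(N_\I)=\frac{2}{\beta\pi^2}\ln(Ng(\I))+\mathcal{O}(1)$, with an explicit function $g$, in three cases: the Gaussian and Cauchy ensembles with $\I=[-L,L]$, and the Wishart ensemble, with a fixed exponent at the hard edge, with $\I=[1,1+l]$. We prove these formulas for every fixed $\beta>0$. The error is uniform over the extended bulk, from intervals of length of order $1/N$ up to intervals that reach the edge window. In the Gaussian and Wishart cases, we write the number of eigenvalues above a level as a martingale plus a remainder of bounded variance, which is created near the turning point of the tridiagonal recursion. The remainder never has to be computed. No constrained equilibrium measure, local law or diffusion limit is used.
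\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In the ground state of a one-dimensional harmonic trap, the positions of $N$ free fermions are distributed as the eigenvalues of the Gaussian Unitary Ensemble. The number $N_\I$ of particles in an interval $\I$ therefore fluctuates very little. On the scale of the spacing between particles, Dyson and Mehta \cite{DM} found that its variance grows as the logarithm of the length of $\I$. Marino, Majumdar, Schehr and Vivo \cite{MMSV14,MMSV} asked what becomes of this law when the interval grows to the size of the whole cloud. Their answer, for an arbitrary Dyson index $\beta$, is
\begin{equation}
\Var(N_\I)=\frac{2}{\beta\pi^2}\ln\big(Ng(\I)\big)+\mathcal{O}(1). \label{main}
\end{equation}
They single out the determination of $g$ for the Gaussian, Wishart and Cauchy ensembles as the main result of \cite{MMSV}.

Their derivation solves a constrained Coulomb gas problem and expands the rate function near its minimum. It is heuristic: the saddle point neglects terms of order $N$ in the exponent, while typical fluctuations of $N_\I$ change the exponent by an amount of order one.

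Rigorous results first came from the exactly solvable values of $\beta$ \cite{CL,Gus}. For general $\beta$, the circular ensemble is the best understood. Killip \cite{Kil} proved a central limit theorem for arcs. Feng, Tian and Wei \cite{FTW} obtained the variance with a uniformly bounded error, which is equivalent to the Cauchy case of \eqref{main}. Finer results for fixed arcs are in \cite{CMNN}.

For the Gaussian ensemble, Najnudel and Vir\'ag \cite{NV} proved a logarithmic upper bound on the variance, up to a multiplicative constant. Their argument compares a forward and a backward phase and rests on four technical estimates. Bourgade, Mody and Pain \cite{BMP} derived a central limit theorem, valid up to the edge, from an optimal local law. Lambert and Paquette \cite{LP} gave a fine description of the characteristic polynomial in the bulk, which uses the stochastic Airy function at the turning point. For the limiting process at one edge, Nikeghbali \cite{Nik} recently showed that the variance minus its logarithmic term converges. We know of no earlier proof of \eqref{main} for general $\beta$ in the Gaussian or Wishart case.

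The purpose of this paper is to give an elementary proof of all three cases. We count eigenvalues with a Pr\"ufer phase and remove its oscillations by summation by parts. These tools come from Valk\'o and Vir\'ag \cite{VV} and Killip \cite{Kil}, and the phase was adapted to Wishart matrices by Jacquot and Valk\'o \cite{JV}. The difficulty is the turning point, where the phase is no longer perturbative. It contributes a remainder of bounded variance, whose covariance with the main term could a priori be of order $\sqrt{\ln N}$. We bound this covariance without analyzing the remainder. The final count is a monotone function of the incoming phase, and that phase is already nearly uniform modulo $\pi$, so the remainder forgets the earlier steps.

Section \ref{summary} states the result. Section \ref{gauss} develops the method and applies it to the Gaussian ensemble. Sections \ref{wishart} and \ref{cauchy} treat the Wishart and Cauchy ensembles, and section \ref{concl} concludes. Two routine calculations are placed in the appendices.

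\section{Setting and summary of results}
\label{summary}

We consider $N$ points with joint density proportional to $\prod_{j<k}|x_j-x_k|^\beta\prod_j\Omega(x_j)$. The weights, intervals and ranges are those of \cite{MMSV}.

\emph{$\beta$-Gaussian ensemble:} $\Omega(x)=\e^{-\beta Nx^2/2}$ and $\I=[-L,L]$, with
\begin{equation}
g=L(2-L^2)^{3/2},\qquad N^{-1}<L<\sqrt2-N^{-2/3}. \label{gG}
\end{equation}

\emph{$\beta$-Wishart ensemble:} $\Omega(x)=x^{\alpha}\e^{-\beta Nx/2}$ on $x>0$, where $\alpha>-1$ is fixed. This corresponds to data matrices whose two dimensions differ by a constant. Here $\I=[1,1+l]$, with
\begin{equation}
g=l(3-l)^{3/4},\qquad N^{-1}<l<3-N^{-2/3}. \label{gW}
\end{equation}

\emph{$\beta$-Cauchy ensemble:} $\Omega(x)=(1+x^2)^{-\beta(N-1)/2-1}$ and $\I=[-L,L]$, with
\begin{equation}
g=\frac{L}{1+L^2},\qquad N^{-1}<L<N. \label{gC}
\end{equation}

\begin{theorem}
Let $\beta>0$. There is a constant $C$, depending only on $\beta$ (and on $\alpha$ in the Wishart case), such that for every $N$ and throughout the ranges \eqref{gG}, \eqref{gW} and \eqref{gC},
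\[
\Big|\Var(N_\I)-\frac{2}{\beta\pi^2}\ln(Ng)\Big|\le C.
\]
\end{theorem}

Reference \cite{MMSV} also discusses large deviations of $N_\I$, and intervals ending inside or beyond the edge window. We neither use nor prove those statements.

All constants below, including those implied by $\mathcal{O}$, $\lesssim$ and $\asymp$, depend only on $\beta$ and $\alpha$. We write $\|X\|=(\E|X|^2)^{1/2}$. The only random matrix inputs are the exact models of \cite{DE} and \cite{KS}.

\section{$\beta$-Gaussian ensemble}
\label{gauss}

The notation of this section also covers the Wishart ensemble. Everything up to and including equation \eqref{master} holds in both cases.

\subsection{The tridiagonal matrix}

Let $a_k,b_k$, $1\le k\le n$, be independent. The variable $a_k$ is centered Gaussian with variance $s$, and $b_k$ has the gamma law with scale $t$ and mean $k+e_k$. Let $J$ be the $n\times n$ symmetric tridiagonal matrix with $J_{kk}=a_k$ and $J_{k,k+1}=\sqrt{b_k}$; the variable $b_n$ does not enter it. The models of Dumitriu and Edelman \cite{DE} read as follows.
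\begin{itemize}
\item Gaussian: for $n=N$, $s=t=2/\beta$ and $e_k=0$, the spectrum of $J$ has the law of $\{\sqrt{2N}x_j\}$.
\item Wishart: for $n=2N$, $s=0$, $t=4/\beta$, with $e_k=0$ for even $k$ and $e_k=t(\alpha+1)-1$ for odd $k$, it has the law of $\{\pm\sqrt{2Nx_j}\}$. Here the entries of their bidiagonal matrix are listed along a single off-diagonal.
\end{itemize}

Let $\nu(i,j]$ be the number of eigenvalues above a level $2c$ of the principal block of $J$ with indices in $(i,j]$. Put $\nu_k=\nu(k,n]$ and $\nu=\nu_0$. The min-max principle gives
\begin{equation}
\max\big(\nu(i,j],\nu(j,k]\big)\le\nu(i,k]\le\nu(i,j]+\nu(j,k]+1. \label{interlace}
\end{equation}
We need two levels, and a prime marks quantities attached to the second. Statements about a single level hold for both. We have $N_\I=\nu-\nu'$ for
\begin{equation}
c'=-c=L\sqrt{N/2}\quad\text{(Gaussian)},\qquad c=\sqrt{N/2},\quad c'=\sqrt{N(1+l)/2}\quad\text{(Wishart)}.
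\end{equation}

The eigenvalue recursion is oscillatory above the \emph{turning point} $k=c^2$. In that region we define $y_k>0$ and $\theta_k\in(0,\pi)$, together with a last index $m$, by
\begin{equation}
y_k=\sqrt{k-c^2},\qquad \sqrt k\,\e^{\ii\theta_k}=c+\ii y_k,\qquad w=(1+|c|)^{1/3},\qquad m=\min\big(n,\lceil c^2+w^2\rceil\big).
\end{equation}
The recursion distinguishes the two levels only above the index
\begin{equation}
p=\min\Big(n,\max\big(m',\lceil c'^2+h^{-2}\rceil\big)\Big),\qquad h=c'-c .
\end{equation}
Note that $y'_k\le y_k$, $w'\asymp w$ and $m\le m'\le p$. The ranges \eqref{gG} and \eqref{gW} ensure that $y'_n\gtrsim w+1/h$. Hence
\begin{equation}
y_m\asymp w,\qquad y_m^2\sin\theta_m\asymp1,\qquad y'_p\asymp w+1/h. \label{scales}
\end{equation}
We often use $y_{q+1}\asymp y_q$ and $\sum_{k>q}y_k^{-3}\le2/y_q$ for $q\ge m$.

\subsection{The phase}

We read the matrix from $k=n$ downwards. A quantity is \emph{known at $k$} if it is a function of $(a_i,b_i)_{i>k}$, and $\E_k$ is the conditional expectation given these entries. The pivots of $2c-J$ are almost surely nonzero, and Sylvester's law of inertia gives
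\begin{equation}
r_n=\infty,\qquad r_{k-1}=2c-a_k-\frac{b_k}{r_k},\qquad \nu_k=\#\{i: k\le i<n,\ r_i<0\}. \label{pivot}
\end{equation}
For $m\le k\le n$, define the phase $\psi_k$, which is known at $k$, by
\begin{equation}
y_k\cot\psi_k=c-\frac{k}{r_k},\qquad \pi\nu_k<\psi_k<\pi\nu_k+\pi. \label{phase}
\end{equation}
Then $\psi_n=\theta_n$ and
\[
r_k=\frac{\sqrt k\sin\psi_k}{\sin(\psi_k-\theta_k)}=c+y_k\cot(\psi_k-\theta_k).
\]
So $r_k<0$ exactly when a multiple of $\pi$ separates $\psi_k-\theta_k$ from $\psi_k$. It follows that $\psi_{k-1}-\theta_{k-1}$ lies in the same interval $(\pi\nu_k,\pi\nu_k+\pi)$ as $\psi_k$. The recursion \eqref{pivot} becomes
\[
y_{k-1}\cot(\psi_{k-1}-\theta_{k-1})=y_k\cot\psi_k-\frac{X_k}{\sin\psi_k},\qquad
X_k=a_k\sin\psi_k+\frac{b_k-k}{\sqrt k}\sin(\psi_k-\theta_k).
\]
Add $\ii y_{k-1}$, multiply by $\sin\psi_k$ and take arguments. With the principal argument, we obtain the exact formula
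\begin{equation}
\psi_{k-1}=\psi_k+\theta_{k-1}+\Delta_k,\qquad
\Delta_k=\Arg\Big[1-\frac{\e^{-\ii\psi_k}}{y_k}\big(X_k+\ii(y_k-y_{k-1})\sin\psi_k\big)\Big]. \label{step}
\end{equation}

Each conditional moment of $X_k$ is bounded, and $\Arg(1+\zeta)=\Im(\zeta-\zeta^2/2)+\mathcal{O}(|\zeta|^3)$ for all $\zeta\ne-1$. Dropping the index $k$ on the right,
\[
\Delta_k=\frac{X\sin\psi}{y}+\frac{(2X^2-1)\sin2\psi}{4y^2}+\mathcal{O}\Big(\frac{1+|X|^3}{y^3}\Big).
\]
We split $\Delta_k$ into its drift $d_k=\E_k\Delta_k$ and the martingale difference $\xi_k=\Delta_k-d_k$. Then $\E_k|\xi_k|^3\lesssim y_k^{-3}$. With $Q=s\sin^2\psi+t\sin^2(\psi-\theta)$, we also have
\begin{align}
d_k&=\frac{e_k\sin\psi\sin(\psi-\theta)}{y\sqrt k}+\frac{(2Q-1)\sin2\psi}{4y^2}+\mathcal{O}(y^{-3}),\qquad
\E_k\xi_k^2=\frac{Q\sin^2\psi}{y^2}+\mathcal{O}(y^{-3}), \label{one}\\
\E_k\xi_k\xi'_k&=\frac{\sin\psi\sin\psi'}{yy'}\Big[s\sin\psi\sin\psi'+t\sin(\psi-\theta)\sin(\psi'-\theta')\Big]+\mathcal{O}(y'^{-3}). \label{two}
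\end{align}
Since $s+t=4/\beta$, the averages of the three main terms over independent uniform phases are, respectively,
\begin{equation}
\bar d_k=\frac{(2e_k-t)c}{4ky_k},\qquad v_k=\frac{3}{2\beta y_k^2}-\frac{t}{4k},\qquad
\kappa_k=\frac{s+t\cos\theta_k\cos\theta'_k}{4y_ky'_k}. \label{means}
\end{equation}
Observe that $v_k\ge1/(2\beta y_k^2)$ and that $\sum_{k>m}|\bar d_k|\lesssim\int_{c^2}^\infty|c|\,\dd k/(ky_k)=\pi$. The next lemma lets us replace \eqref{one} and \eqref{two} by these averages.

\begin{lemma}\label{lem:avg}
Fix $q_0\in[m,n]$ and put $\epsilon_k=y_{q_0}/y_k$. Let $Z_k$ be known at $k$, with $|Z_k|=1$. Suppose that, for $q_0<k\le n$ and some deterministic $\omega_k,u_k$,
\[
\E_kZ_{k-1}=\e^{\ii\omega_k}Z_k+\mathcal{O}(y_k^{-2}),\qquad |u_k|+y_k^2|u_k-u_{k-1}|\lesssim\epsilon_k,\qquad
A_k:=(\e^{\ii\omega_k}-1)u_k=\mathcal{O}(y_k^{-2}).
\]
Then $\E_k\big|\sum_{q<i\le k}A_iZ_i\big|^2\lesssim\epsilon_q$ for $q_0\le q\le k\le n$.
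\end{lemma}

\begin{proof}
Call the sum $T_k$. We have $A_iZ_i=u_i\E_i(Z_{i-1}-Z_i)+\mathcal{O}(\epsilon_iy_i^{-2})$, so summation by parts gives $|\E_kT_k|\lesssim\epsilon_q$. Expanding the square and conditioning at the larger index,
\[
\E_k|T_k|^2\le2\sum_{q<j\le k}|A_j|\,\E_k|\E_jT_j|\lesssim\epsilon_q\sum_{q<j\le k}y_j^{-2}.
\]
This is the claim when $y_k\asymp y_q$. In general, apply it to each piece $\{i:2^jy_q<y_i\le2^{j+1}y_q\}$ of $(q,k]$ and use Minkowski's inequality.
\end{proof}

Appendix \ref{app:osc} checks the hypotheses for each oscillating term of \eqref{one} and \eqref{two}. The outcome is
\begin{gather}
\E_k\Big|\sum_{q<i\le k}(d_i-\bar d_i)\Big|^2+\E_k\Big|\sum_{q<i\le k}(\E_i\xi_i^2-v_i)\Big|^2\lesssim\frac{y_m}{y_q}\qquad(m\le q\le k\le n), \label{avg1}\\
\sum_{p<k\le n}\big(\E\xi_k\xi'_k-\kappa_k\big)=\mathcal{O}(1). \label{avg2}
\end{gather}

\subsection{Beyond the turning point}

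Below $m$ we only need to know that few pivots are negative. It will be enough to bound a mean, because of the following standard iteration (compare \cite[Lemma 3]{NV}).

\begin{lemma}\label{lem:mom}
For $q\le k\le q'$, let $K_k$ be an integer known at $k$. Suppose that $K$ moves by at most $1$ at each step, that $K_q\ge K_k-1$, and that $\E_k(K_q-K_k)\le B$ for all $k$. Then each moment of $K_q-K_{q'}$ is bounded in terms of $B$.
\end{lemma}

\begin{proof}
Take an integer $A\ge2(B+1)$. If $K$ rises by $A$ after a stopping time $\tau$, the nonnegative variable $K_q-K_\tau+1$ is at least $A$. By Markov's inequality this has conditional probability at most $1/2$. Hence $\Pr(K_q-K_{q'}\ge jA)\le2^{-j}$.
\end{proof}

\begin{lemma}\label{lem:turn}
Let $c>0$, $c^{1/3}\le z\le c/2$ and $k\le\min(n,c^2-2z^2+4c/z)$. Then $\E\nu(0,k]\lesssim c^2/z^6$.
\end{lemma}

\begin{proof}
Run \eqref{pivot} on the block $(0,k]$, starting from $r_k=\infty$. Put
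\[
f(r)=\min\big(1,(c-r)_+^6/z^6\big),\qquad \delta_i=\min\big(1,(k-i+z^2)/c\big).
\]
We claim that
\begin{equation}
\E_if(r_{i-1})\le f(r_i)-\mathbf 1_{r_i<0}+Cz^{-6}\delta_i^{-4}. \label{lyap}
\end{equation}
This is trivial for $0<r_i<c-z$, where $f(r_i)=1$. If $r_i<0$ or $r_i>c$, replacing $r_i$ by $c$ lowers $r_{i-1}$ and leaves the right side unchanged. So we may take $r_i=c-x$ with $0\le x\le z$. Then
\[
c-r_{i-1}=x-\frac{c^2-x^2-\E b_i}{c-x}+\eta\le x-\delta_i+\frac Cz+\eta,
\]
where $\eta=a_i+(b_i-\E b_i)/(c-x)$ is centered and has a bounded sixth moment. By the binomial theorem and $x\le z$,
\[
\E_i(x-\delta_i+C/z+\eta)^6\le x^6-6\delta_ix^5+C'(1+x^4)\le x^6+C''\delta_i^{-4}.
\]
This proves \eqref{lyap}. Sum it over $1\le i\le k$, using $f(r_k)=0$ and $f(r_0)\ge\mathbf 1_{r_0<0}$. The lemma follows, since $\sum_i\delta_i^{-4}\lesssim k+c^4/z^6\lesssim c^2$.
\end{proof}

For large $c>0$, the choice $z=c^{1/3}$ gives $\E\nu(0,m]\lesssim1$. For bounded $c$, the index $m$ is itself bounded. By \eqref{interlace}, Lemma \ref{lem:mom} applies to $K_k=\nu(k,m]$. We conclude that, for $c>0$ and $k\le m$,
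\begin{equation}
0\le\nu-\nu_k\le1+\nu(0,m],\qquad \E\,\nu(0,m]^3\lesssim1. \label{few}
\end{equation}
For $c<0$ we replace $(a_i)$ by $(-a_i)$, which reflects the spectrum of every block. This shows that $k-(\nu-\nu_k)$ has a bounded third moment. In either case $\Var(\nu-\nu_m)\lesssim1$.

\subsection{The remainder}

We now write
\begin{equation}
\pi(\nu-\E\nu)=M+R,\qquad M=\sum_{m<k\le n}\xi_k .
\end{equation}
The central step is that $R$ has almost no memory of the entries far above the turning point.

\begin{lemma}\label{lem:rem}
Let $\gamma=\frac14\min(\frac1\beta,\frac14)$. Then $\|R\|\lesssim1$, and $\|\E_kR\|\lesssim(y_m/y_k)^{\gamma}$ for $m\le k\le n$.
\end{lemma}

\begin{proof}
Summing \eqref{step} gives, for $m\le q\le n$,
\begin{equation}
R=\text{const}+(\pi\nu-\psi_q)+\sum_{q<i\le n}(d_i-\bar d_i)-\sum_{m<i\le q}\xi_i . \label{Rdec}
\end{equation}
With $q=m$, the first claim follows from \eqref{phase}, \eqref{avg1} and $\Var(\nu-\nu_m)\lesssim1$.

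Now put $\epsilon=y_m/y_k$ and choose $q\in[m,k]$ with $y_q\asymp\sqrt{y_my_k}$. The last sum in \eqref{Rdec} vanishes under $\E_k$, and the other has norm $\mathcal{O}(\epsilon^{1/4})$ by \eqref{avg1}. As $\E R=0$, it remains to show that $\E_k(\pi\nu-\psi_q)$ is within $\mathcal{O}(\epsilon^\gamma)$ of a constant.

By \eqref{pivot}, $\nu-\nu_q$ counts the eigenvalues above $2c$ of the block $(0,q]$ with $a_q$ replaced by $a_q+b_q/r_q$. By \eqref{phase}, $1/r_q$ increases as $\psi_q\bmod\pi$ runs through $(0,\pi)$. The perturbation has rank one, so the count is nondecreasing and changes by at most $1$. Therefore
\[
\E_q(\pi\nu-\psi_q)=H(\psi_q),
\]
where $H$ is deterministic, $\pi$-periodic, and has variation at most $2\pi$ on $(0,\pi)$. Let $\bar H$ be its mean. The inequalities of Koksma and Erd\H{o}s--Tur\'an \cite[Ch.~2]{KN} give, for every integer $\Lambda\ge1$,
\begin{equation}
\big|\E_kH(\psi_q)-\bar H\big|\lesssim\frac1\Lambda+\sum_{j=1}^{\Lambda}\frac{|\E_k\e^{2\ii j\psi_q}|}{j}. \label{ET}
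\end{equation}

Up to a quantity known at $k$, the phase $\psi_q$ equals $S+\sum_{q<i\le k}(d_i-\bar d_i)$, where $S=\sum_{q<i\le k}\xi_i$. Put
\[
U=\sum_{q<i\le k}v_i\ge\frac1\beta\ln\frac{y_k}{y_q}-C .
\]
The usual estimate behind the martingale central limit theorem, proved in Appendix \ref{app:clt}, is
\begin{equation}
\big|\E_k\e^{\ii\lambda S}-\e^{-\lambda^2U/2}\big|\le\frac{\lambda^2}{2}\,\E_k\Big|\sum_{q<i\le k}\E_i\xi_i^2-U\Big|+|\lambda|^3\sum_{q<i\le k}\E_k|\xi_i|^3. \label{clt}
\end{equation}
Together with \eqref{avg1}, it gives $|\E_k\e^{2\ii j\psi_q}|\lesssim\epsilon^{1/\beta}+j^3\epsilon^{1/4}\lesssim j^3\epsilon^{4\gamma}$. Take $\Lambda=\lceil\epsilon^{-\gamma}\rceil$ in \eqref{ET}.
\end{proof}

\subsection{Number variance}

We have $\pi(N_\I-\E N_\I)=(M-M')+(R-R')$. Set $\xi_k=0$ for $k\le m$ and $\xi'_k=0$ for $k\le m'$.

\subsubsection{Cross terms}

Since $\E\xi_k^2\lesssim y_k^{-2}$ and $y_m\asymp w\asymp w'$, a sum $B_j$ of $\mathcal{O}(2^jw^2)$ consecutive terms of $(\xi_k)$, or of $(\xi'_k)$, satisfies
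\begin{equation}
\|B_j\|^2\lesssim1+j. \label{block}
\end{equation}
Cut $(m,n]$ at the points $k_j=m+(2^j-1)\lceil w^2\rceil$, $j\ge0$. Let $B_j$ be the sum of either sequence over the block just above $k_j$. It is known at $k_j$, so Lemma \ref{lem:rem} gives
\[
|\E B_jR|=|\E(B_j\,\E_{k_j}R)|\lesssim\sqrt{1+j}\;2^{-\gamma j/2}.
\]
This is summable. The same argument applies to $R'$ on $(m',n]$. Hence
\begin{equation}
\E(M-M')(R-R')=-\Gamma+\mathcal{O}(1),\qquad \Gamma:=\E\Big[R'\sum_{m<k\le m'}\xi_k\Big]. \label{cross}
\end{equation}

\subsubsection{Short intervals}

Between $p$ and $m'$ the two phases move together, in the sense that
\begin{equation}
\Big\|\sum_{m'<k\le p}(\xi_k-\xi'_k)\Big\|\lesssim1. \label{short}
\end{equation}
To see this, suppose $p>m'$, so that $y'_p\asymp1/h$. The differences $\theta_k-\theta'_k=\int_c^{c'}(k-x^2)^{-1/2}\dd x\le h/y'_k$ then have a bounded sum over $m'\le k\le p$. Let $K_k=\nu_k-\nu'_k$. For $m'\le k\le p$, equations \eqref{phase}, \eqref{step}, \eqref{avg1} and the bound on $\sum|\bar d_i|$ give
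\begin{equation}
\E_k\Big|\pi(K_{m'}-K_k)-\sum_{m'<i\le k}(\xi_i-\xi'_i)\Big|^2\lesssim1. \label{K}
\end{equation}
In particular $\E_k(K_{m'}-K_k)\lesssim1$.

The characteristic polynomials of the blocks $(k,n]$ form a sequence of orthogonal polynomials. Between two zeros of one of them lies a zero of each polynomial of higher degree \cite[Theorem 3.3.3]{Sze}. Since $K_k$ counts the zeros in $(2c,2c']$, we get $K_{m'}\ge K_k-1$. Lemma \ref{lem:mom} now bounds $\|K_{m'}-K_p\|$, and \eqref{K} with $k=p$ yields \eqref{short}.

\subsubsection{Evaluation}

Martingale differences with distinct indices are orthogonal. Combining Lemma \ref{lem:rem} with \eqref{avg1}, \eqref{avg2}, \eqref{cross} and \eqref{short}, we arrive at
\begin{equation}
\pi^2\Var(N_\I)=\sum_{p<k\le n}(v_k+v'_k-2\kappa_k)+\sum_{m<k\le m'}v_k-2\Gamma+\mathcal{O}(1). \label{master}
\end{equation}

In the Gaussian case $m=m'$, so only the first sum is present. Moreover $y_k=y'_k$ and $\kappa_k=1/(2\beta k)$. Thus
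\[
\beta\pi^2\Var(N_\I)=\sum_{p<k\le N}\Big(\frac{3}{y_k^2}-\frac2k\Big)+\mathcal{O}(1)=\ln\frac{y_N^6}{N^2}-\ln\frac{y_p^6}{p^2}+\mathcal{O}(1).
\]
If $c'\ge1$, then \eqref{scales} gives $y_p\asymp c'^{1/3}$ and $p\asymp c'^2$. If $c'<1$, it gives $y_p^2\asymp p\asymp c'^{-2}$. In both cases $p^2/y_p^6\asymp c'^2=NL^2/2$. Since $y_N^2=N(2-L^2)/2$, we obtain
\begin{equation}
\beta\pi^2\Var(N_{[-L,L]})=\ln\big[N^2L^2(2-L^2)^3\big]+\mathcal{O}(1),
\end{equation}
which proves the Gaussian case of the theorem.

\section{$\beta$-Wishart ensemble}
\label{wishart}

The two turning points are now distinct, and we must bound the term $\Gamma$ in \eqref{master}. We may assume that $N$ is large. Note that $c\asymp c'\asymp\sqrt N$ and $w\asymp N^{1/6}$.

\subsection{Cutting the matrix}

Entries far below a turning point rarely affect the count. We prove this with a discrete form of the IMS localization formula for Schr\"odinger operators \cite{CFKS}, and absorb the localization error into the law of the $b_i$.

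\begin{lemma}\label{lem:cut}
If $k\ge1$ and $W\ge4c^{2/3}$ are integers with $k+2W\le c^2$, then $\E(\nu-\nu_k)\lesssim c/W^{3/2}$.
\end{lemma}

\begin{proof}
Let $\phi_i$ equal $0$ for $i\le k$ and $\pi/2$ for $i\ge k+W$, and be linear in between. Form $J^+$ from $J$ by multiplying $b_i$, for $k\le i<k+W$, by $1+\delta=\cos^{-2}(\pi/2W)$. The addition formula for $\cos(\phi_{i+1}-\phi_i)$ shows that, for every vector $f$,
\[
\langle f,Jf\rangle=\langle f\cos\phi,J^+(f\cos\phi)\rangle+\langle f\sin\phi,J^+(f\sin\phi)\rangle .
\]
The map $f\mapsto(f\cos\phi,f\sin\phi)$ is an isometry, so the min-max principle gives $\nu\le\nu^+(0,k+W]+\nu^+_k$. Here a superscript $+$ refers to $J^+$. Put $Y=\nu(0,k+W]+\nu_k-\nu_{k+W}$. Since $\nu^+_{k+W}=\nu_{k+W}$,
\[
\E(\nu-\nu_k)\le\E Y^+-\E Y+\E\nu(0,k+W].
\]
The last term is $\mathcal{O}(c^2/W^3)$, by Lemma \ref{lem:turn} with $z^2=W/4$. A gamma integral shows that the density of the law of $J^+$ with respect to that of $J$ has variance
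\[
\prod_{k\le i<k+W}(1-\delta^2)^{-\E b_i/t}-1\lesssim c^2/W^3 .
\]
As $\|Y\|\lesssim1$ by \eqref{few}, the Cauchy--Schwarz inequality gives $|\E Y^+-\E Y|\lesssim c/W^{3/2}$.
\end{proof}

Cut $(m,m']$ at the points $k_j=m'-(2^j-1)\lceil w^2\rceil$, $j\ge0$. Let $B_j$ be the sum of the $\xi_i$ over the block just below $k_j$. Lemma \ref{lem:cut} at the level $c'$, with $W\asymp2^jw^2$, gives $\E(\nu'-\nu'_{k_j})\lesssim2^{-3j/2}$; for bounded $j$ this is just \eqref{few}. Interpolating with the third moment in \eqref{few}, we get $\|\nu'-\nu'_{k_j}\|\lesssim2^{-3j/8}$.

Now $\E_{k_j}B_j=0$, while $R'-\pi(\nu'-\nu'_{k_j})$ is known at $k_j$. By \eqref{block},
\begin{equation}
|\Gamma|\le\pi\sum_j\|B_j\|\,\|\nu'-\nu'_{k_j}\|\lesssim\sum_j\sqrt{1+j}\;2^{-3j/8}\lesssim1.
\end{equation}

\subsection{Number variance}

All indices in \eqref{master} are of order $N$, so the terms $t/4k$ have a bounded sum. Since $0\le1-\cos\theta_k\cos\theta'_k\le y_k^2/k$,
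\[
\beta\kappa_k=\frac{1}{y_ky'_k}+\mathcal{O}\Big(\frac{1}{\sqrt N\,y'_k}\Big),
\]
and these errors also have a bounded sum. A primitive of $1/(y_ky'_k)$ is $2\ln(y_k+y'_k)=2\ln y_k+\mathcal{O}(1)$. Hence
\begin{equation}
\beta\pi^2\Var(N_\I)=3\ln\frac{y_{m'}}{w}+3\ln\frac{y'_n}{y'_p}-\ln\frac{y_n}{y_p}+\mathcal{O}(1). \label{Wsum}
\end{equation}
Here $y_n^2\asymp N$, $y_n'^2=N(3-l)/2$, $y_k^2=y_k'^2+Nl/2$ and $h\asymp\sqrt N\,l$. By \eqref{scales} there are two cases.
\begin{itemize}
\item If $l\ge N^{-2/3}$, then $y'_p\asymp w$ and $y_p\asymp y_{m'}\asymp\sqrt{Nl}$.
\item If $l<N^{-2/3}$, then $y_{m'}\asymp w$ and $y_p\asymp y'_p\asymp1/(\sqrt N\,l)$.
\end{itemize}
In both cases \eqref{Wsum} becomes
\begin{equation}
\beta\pi^2\Var(N_{[1,1+l]})=\ln\big[N^2l^2(3-l)^{3/2}\big]+\mathcal{O}(1),
\end{equation}
which proves the Wishart case of the theorem.

\section{$\beta$-Cauchy ensemble}
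\label{cauchy}

This case has no turning point. The result is due to Feng, Tian and Wei \cite{FTW}, who deduce it from estimates on characteristic functions. The argument below keeps only the second moment computation of \cite{Kil,FTW}.

The substitution $x=\tan(\phi/2)$ maps the ensemble to the circular $\beta$-ensemble, and $[-L,L]$ to an arc of length $\vartheta=4\arctan L$. Passing to the complementary arc replaces $L$ by $1/L$ and changes neither the variance nor $g$. So we take $L\le1$, and then $1/N<\vartheta\le\pi$ and $\vartheta\asymp g$.

We use the representation of Killip and Stoiciu \cite{KS}. Let $z_1,z_2,\dots$ be independent and rotation invariant, with $|z_k|^2$ of law $\mathrm{Beta}(1,\beta k/2)$. Put
\begin{equation}
\Psi_1=\vartheta,\qquad\Psi_{k+1}=\Psi_k+\vartheta+\chi_k,\qquad
\chi_k=2\Im\ln\frac{1-z_k}{1-z_k\e^{\ii\Psi_k}}=2\Im\sum_{j\ge1}\frac{z_k^j(\e^{\ii j\Psi_k}-1)}{j}.
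\end{equation}
Then $\Psi_k\ge0$, and $N_\I$ has the law of $\lfloor(\Psi_N+\eta)/2\pi\rfloor$, where $\eta$ is independent and uniform on $[0,2\pi)$.

By rotation invariance, the $\chi_k$ are martingale differences and the terms of each series are orthogonal. Since $\E|z_k|^2=2/(\beta k+2)$ and $\E|z_k|^4\lesssim k^{-2}$, the conditional variance of $\chi_k$ is $\frac{8}{\beta k}(1-\cos\Psi_k)+\mathcal{O}(k^{-2})$. Given $\Psi_N$, the rounding error is centered and at most $1$ in size. Therefore
\[
\Var(N_\I)=\frac{2}{\beta\pi^2}\sum_{k<N}\frac{1-\Re u_k}{k}+\mathcal{O}(1),\qquad u_k=\E\,\e^{\ii\Psi_k}.
\]
The terms with $k\le1/\vartheta$ have a bounded sum, because $0\le1-\Re u_k\le\E\Psi_k=k\vartheta$. For the others, $(\e^{\ii\vartheta}-1)u_k=u_{k+1}-u_k+\mathcal{O}(1/k)$, and summation by parts gives $\sum_{1/\vartheta<k<N}u_k/k=\mathcal{O}(1)$. Hence
\begin{equation}
\Var(N_{[-L,L]})=\frac{2}{\beta\pi^2}\ln(N\vartheta)+\mathcal{O}(1)=\frac{2}{\beta\pi^2}\ln\frac{NL}{1+L^2}+\mathcal{O}(1).
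\end{equation}
This completes the proof of the theorem.

\section{Conclusions}
\label{concl}

We have proved the three extended bulk formulas of \cite{MMSV} for every fixed $\beta>0$, with an error that is uniform in the ranges \eqref{gG}--\eqref{gC}. In each case $\ln(Ng)$ arises as a sum of variances of martingale increments.

The uniformity reaches the edge window. In the Gaussian case, take $L=\sqrt2-\sigma N^{-2/3}/\sqrt2\ge1$ with $\sigma>\sqrt2$. The theorem gives $\Var(N_\I)=\frac{3}{\beta\pi^2}\ln\sigma+\mathcal{O}(1)$, the behavior that \cite{MMSV} expected for general $\beta$ from a matching assumption.

Like \eqref{main} itself, the theorem leaves the bounded term undetermined, so it does not locate the exact maximum of the variance. Conjectures for this term are given in \cite{SLMS}.

\appendix

\section{The oscillating terms}
\label{app:osc}

We deduce \eqref{avg1} and \eqref{avg2} from Lemma \ref{lem:avg}. For \eqref{avg1} we use it with $q_0=m$. For \eqref{avg2} we use it at the level $c'$ with $q_0=p$. The cubic errors in \eqref{one} and \eqref{two} are covered by $\sum_{k>q}y_k^{-3}\le2/y_q$. Up to these errors,
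\begin{align*}
d_k-\bar d_k&=-\frac{e_k\sin\theta}{2y^2}\cos(2\psi-\theta)+\frac{s+t-1}{4y^2}\sin2\psi-\Im\frac{(s+t\e^{-2\ii\theta})\e^{4\ii\psi}}{8y^2},\\
\E_k\xi_k\xi'_k-\kappa_k&=\frac{1}{8yy'}\Re\Big[\sum_\pm\big(s+t\e^{-\ii(\theta\pm\theta')}\big)\e^{2\ii(\psi\pm\psi')}
-2\big(s+t\e^{-\ii\theta}\cos\theta'\big)\e^{2\ii\psi}-2\big(s+t\e^{-\ii\theta'}\cos\theta\big)\e^{2\ii\psi'}\Big].
\end{align*}
To expand $\E_k\xi_k^2-v_k$, erase the primes on the right of the second line and drop the term with $\psi-\psi'$, which is then part of $v_k$.

We treat $k$ as a real variable when differentiating. The quantities $\E_k\Delta_k$, $\E_k\Delta_k^2$ and $\dd\theta_k/\dd k=c/(2ky_k)$ are $\mathcal{O}(y_k^{-2})$. So each exponential $Z_k=\e^{2\ii(j\psi_k+j'\psi'_k)}$ above satisfies the first hypothesis, with $\omega_k=2(j\theta_k+j'\theta'_k)$. Its coefficient $A_k$ clearly satisfies the last one. In the Wishart case $e_k$ also has a part proportional to $(-1)^k$. We include this sign in $Z_k$, which adds $\pi$ to $\omega_k$. As $0<\theta'\le\theta\le\pi/3$ in that case, this term has $|\e^{\ii\omega_k}-1|=2\cos\theta\ge1$.

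The factor $s+t\e^{-\ii\delta}$, with $\delta=2\theta$ or $\theta\pm\theta'$, cancels the resonance at $\delta=\pi$. Indeed,
\[
s+t\e^{-\ii\delta}=\frac{\e^{2\ii\delta}-1}{\sin(\delta/2)}\times
\begin{cases}t\e^{-3\ii\delta/2}/(2\ii)&\text{(Gaussian)},\\ t\e^{-2\ii\delta}/\big(4\ii\cos(\delta/2)\big)&\text{(Wishart, where $\delta\le2\pi/3$)}.\end{cases}
\]
Consequently every $u_k$ can be taken of the form
\[
u_k=\frac{F(\theta,\theta')}{yy'\sin\phi},\qquad\phi\in\Big\{\theta,\ \theta',\ \frac{\theta+\theta'}2,\ \frac{\theta-\theta'}2\Big\},
\]
with $F$ and its gradient bounded. For a single level the primes are erased and $\phi=\theta$. It remains to check that the denominator has logarithmic derivative $\mathcal{O}(y'^{-2})$ and reciprocal $\mathcal{O}(\epsilon_k)$.

\begin{itemize}
\item \emph{Logarithmic derivative.} The bound is clear for $y$, $y'$, $\sin\theta=y/\sqrt k$ and $\sin\theta'$. In the Gaussian case, $\theta+\theta'=\pi$ and $\sin\frac{\theta-\theta'}2=h/(2\sqrt k)$. In the Wishart case $\cos\phi\ge1/2$, and the bound follows from
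\[
\sin(\theta+\theta')=\frac{c'y+cy'}{k},\qquad\sin(\theta-\theta')=\frac{h(c+c')}{c'y+cy'} .
\]
\item \emph{Size.} For the first three values of $\phi$ we have $\sin\phi\ge\sin\theta'_k\ge\sin\theta'_{m'}$. By \eqref{scales}, the reciprocal is then $\mathcal{O}\big((y'_{m'}/y'_k)^2\big)=\mathcal{O}(\epsilon_k)$. For $\phi=(\theta-\theta')/2$, it is of order $\sqrt k/(hy'^2)\le(h+y')/(hy'^2)$ in the Gaussian case, and of order $1/(hy')$ in the Wishart case. Both are $\mathcal{O}(y'_p/y'_k)$, again by \eqref{scales}.
\end{itemize}

\section{Characteristic function of a martingale}
\label{app:clt}

We prove \eqref{clt} by a classical argument (see \cite{HH}). Let $\sigma_i^2=\E_i\xi_i^2$, and let $S_i$ and $V_i$ be the sums of $\xi_j$ and of $\sigma_j^2$ over $i<j\le k$. Put
\[
Y_i=\exp\Big(\ii\lambda S_i-\frac{\lambda^2}2(U-V_i)_+\Big),\qquad\hat\sigma_i^2=(U-V_i)_+-(U-V_{i-1})_+\in[0,\sigma_i^2].
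\]
Since $V_{i-1}$ is known at $i$, Taylor's formula gives
\[
|\E_iY_{i-1}-Y_i|\le\big|\E_i\e^{\ii\lambda\xi_i}-\e^{-\lambda^2\hat\sigma_i^2/2}\big|\le|\lambda|^3\E_i|\xi_i|^3+\frac{\lambda^2}2(\sigma_i^2-\hat\sigma_i^2).
\]
Sum over $q<i\le k$ and note that $\sum_i(\sigma_i^2-\hat\sigma_i^2)=(V_q-U)_+$. Finally, $Y_k=\e^{-\lambda^2U/2}$ and $|Y_q-\e^{\ii\lambda S}|\le\frac{\lambda^2}2(U-V_q)_+$. This proves \eqref{clt}.

\end{document}
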